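# A Short Proof of the Comparison Theorem for Time-Decoupled Power Flexibility Aggregation with Energy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution system with energy storage can offer its flexibility to the transmission grid as one interval of aggregate power per period. Xie and Chen (2025) formulate the choice of these intervals as a multistage robust optimization problem. Their main theorem compares seven models of the problem and identifies exact ones under convex storage constraints and for a single, possibly lossy, storage unit. This paper gives a short proof of the whole theorem. First, we express the requirement in each period as an inclusion between sets of states of charge. Then, we obtain both exactness results from one construction, which replaces each level of the endpoint scenario tree by its convex hull. The proof needs no backward recursion, interpolated decision rules, or closedness assumption. It also shows that endpoint enumeration is exact for one storage unit with nonconvex losses.

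**Keywords:** power flexibility aggregation, energy storage, multistage robust optimization, scenario tree, convex hull

## 1. Introduction

Distributed generators, flexible loads, and energy storage systems (ESSs) allow a distribution system to vary the power it draws at its substation. To make this flexibility usable, the distribution system operator (DSO) announces an interval $[a_t,b_t]$ for each period $t$. The transmission system operator (TSO) then selects setpoints $p_t\in[a_t,b_t]$, which the DSO must deliver. Storage links the periods through its state of charge (SoC). When setpoints arrive one at a time, the DSO must therefore serve each one while remaining ready for all later ones.

Xie and Chen (2025) capture this requirement in their *Multistage* model. Their Theorem 1 places it between two inner and two outer approximations, and contains two exactness results. Under convex ESS constraints, it suffices to enumerate the endpoints of the intervals. With one ESS, it suffices to keep the SoC in suitable intervals, even though conversion losses make the dynamics nonconvex.

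The original proof treats these results separately. For the first, it interpolates decision rules over the whole scenario tree. For the second, it introduces the largest feasible SoC sets, uses their closedness, proves their convexity by backward induction, and interpolates through the inverse of the loss function. We show that one construction gives both results.

The paper makes the following contributions:

1) *One construction for both exactness results:* The convex hulls of the levels of a feasible scenario tree are feasible SoC ranges. For one ESS they are automatically closed intervals, so the largest feasible SoC sets are never needed.

2) *A complete elementary proof:* All four parts of the theorem follow from one short convexity lemma. The proof covers non-ideal ESSs, any convex power flow model, and any flexibility index. It assumes no result from the cited papers.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 introduces the solution methods and states the theorem. Section 5 gives two examples, and Section 6 concludes. The proofs are in Appendix A.

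## 2. Related Literature

This section describes where the models and the tools come from.

### 2.1. Power Flexibility Aggregation

Chen et al. (2020) obtained time-decoupled flexibility intervals from upper and lower power trajectories of ideal ESSs. Chen and Li (2021) optimized the intervals in a two-stage robust model. The multistage model and the comparison theorem are due to Xie and Chen (2025), whose proof is the only earlier one known to us.

We keep two of their ideas. The box case of Lemma 1(a) uses the monotonicity of the loss function, as their Proposition 5 does. Our Proposition 3 is their Proposition 8 argued in set notation. The two outer bounds are immediate in both treatments.

### 2.2. Multistage Robust Optimization and Control

Certifying robust feasibility by a sequence of sets, called a tube, goes back to Bertsekas and Rhodes (1971). For linear systems with convex constraints, Scokaert and Mayne (1998) reduced feedback min-max control to the tree of extreme disturbances; see also Kerrigan and Maciejowski (2004). Langson et al. (2004) used tubes whose sections are convex hulls of finitely many states. Under convex ESS constraints, our argument is a version of these classical ones.

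For storage, Zou et al. (2018) studied safe-dispatch sets, and Zhou et al. (2022) derived multistage feasibility conditions for microgrids by working backward in time. Tang et al. (2023) gave a necessary and sufficient condition for a community microgrid.

The observation exploited here is that the convex hull step does not need linear dynamics. It only needs the energy withdrawals available at a *fixed* setpoint to form a convex set. For one lossy ESS, the intermediate value theorem guarantees this.

## 3. Flexibility Aggregation Model

We recall the setting of Xie and Chen (2025) in a notation that covers both of their ESS models.

### 3.1. Component Models

There are $T$ periods of length $\tau>0$ and $n\ge0$ ESSs. A *box* is a product of nonempty compact intervals. Sums and differences of sets are taken elementwise. The SoC vector $e_t$ must lie in the box $B=\prod_{i=1}^n[\underline E_i,\overline E_i]$, and the initial SoC $e_0\in B$ is given. Self-discharge is described by $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ with $\kappa_i\in(0,1]$. The discharging and charging efficiencies are $\eta_i^D,\eta_i^C\in(0,1]$.

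A *dispatch* $z$ lists the power variables of one period. The limits on loads, generators, ESS powers, and power flow in period $t$ define a convex set $C_t$ of dispatches. Convexity is the only property of $C_t$ used in the proofs. We write $\pi(z)$ for the aggregate power coordinate of $z$, and $G(z)\in\mathbb R^n$ for the energy that $z$ withdraws from the ESSs. There are two versions of the model.

- *General ESS constraints.* Here $z=(p,u,y)$, where $p$ is the aggregate power, $u$ is the net ESS output, and $y$ holds the remaining variables. The withdrawal is
$$G_i(z)=F_i(u_i),\qquad F_i(s)=\frac{\tau}{\eta_i^D}\max\{s,0\}+\tau\eta_i^C\min\{s,0\}.$$
Both slopes are positive, so $F_i$ is a continuous increasing bijection of $\mathbb R$.

- *Convex ESS constraints.* Here $z=(p,u^D,u^C,y)$ and the net output is $u^D-u^C$. With power ratings $\overline P_i^D$ and $\overline P_i^C$, the constraints defining $C_t$ include $u^D,u^C\ge0$ and $u_i^D/\overline P_i^D+u_i^C/\overline P_i^C\le1$. The withdrawal is linear:
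$$G_i(z)=\frac{\tau}{\eta_i^D}u_i^D-\tau\eta_i^Cu_i^C.$$

In both versions, $e_t=Ke_{t-1}-G(z)$. The withdrawals available at setpoint $p$ form the set
$$D_t(p)=\{G(z): z\in C_t,\ \pi(z)=p\}.$$
A dispatch affects later periods only through the SoC. The operational constraints of period $t$ therefore amount to
$$Ke_{t-1}-e_t\in D_t(p_t),\qquad e_t\in B. \tag{1}$$

### 3.2. Aggregation Model

Every model below maximizes the same arbitrary index $\phi(a,b)$ over bounds $a\le b$ in $\mathbb R^T$, and every SoC trajectory starts at $e_0$. The bounds are denoted $p^{A\vee}$ and $p^{A\wedge}$ by Xie and Chen. Optimal values are understood as suprema. To define a model, it is enough to say which pairs $(a,b)$ are feasible.

**Two-Stage.** For every $p\in\prod_t[a_t,b_t]$, there are $e_1,\dots,e_T$ satisfying (1) for all $t$.

**Multistage.** The states can be chosen as the setpoints arrive:
$$\forall p_1\in[a_1,b_1]\ \exists e_1\ \cdots\ \forall p_T\in[a_T,b_T]\ \exists e_T:\quad (1)\text{ holds for all }t.$$

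## 4. Solution Methods

This section defines the other five models and relates them to the Multistage model. Unless stated otherwise, everything applies to both versions of the ESS constraints.

### 4.1. Enumeration of Endpoints

**Enumeration.** The Multistage condition holds with each $[a_t,b_t]$ replaced by $\{a_t,b_t\}$.

A solution is a finite *scenario tree* with root state $e_0$. It assigns a state $e_t(p_1,\dots,p_t)$ to every sequence of endpoints, so that (1) holds along every edge.

### 4.2. Inner Approximation by SoC Ranges

**Definition 1.** A *tube* for $(a,b)$ is a sequence of convex sets $X_0,\dots,X_T\subseteq B$ such that $e_0\in X_0$ and
$$KX_{t-1}\subseteq X_t+D_t(p)\qquad\text{for } t=1,\dots,T \text{ and } p\in\{a_t,b_t\}. \tag{2}$$

In words, either endpoint can be served from any state in $X_{t-1}$ so that the new state lies in $X_t$.

**Rectangular.** There is a tube consisting of boxes.

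**Single-ESS** (for $n=1$). The Rectangular condition holds with $X_{t-1}$ on the left of (2) replaced by the set of its endpoints.

The following lemma supplies all the convexity we need. Part (a) fills in setpoints, and part (b) fills in states.

**Lemma 1.** *Fix a period $t$ and a convex set $X\subseteq\mathbb R^n$.*

*(a) Suppose that $G$ is linear or $X$ is a box, and let $e\in\mathbb R^n$. If $Ke\in X+D_t(p)$ holds for $p=a_t$ and $p=b_t$, then it holds for all $p\in[a_t,b_t]$.*

*(b) Suppose that $G$ is linear or $n=1$, and let $V\subseteq\mathbb R^n$ and $p\in\mathbb R$. If $KV\subseteq X+D_t(p)$, then $K\operatorname{conv}V\subseteq X+D_t(p)$.*

Under convex ESS constraints, Xie and Chen write the Rectangular model with only the vertices of $X_{t-1}$ on the left of (2). A box is the convex hull of its vertices, so by Lemma 1(b) this is the same model.

The next two propositions turn a tube into an operating strategy, and a scenario tree into a tube.

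**Proposition 1.** *Suppose that $(a,b)$ has a tube, and that $G$ is linear or the tube consists of boxes. Then $(a,b)$ is feasible in the Multistage model.*

**Proposition 2.** *Suppose that $G$ is linear or $n=1$. Given a scenario tree for $(a,b)$, let $V_t$ be its set of states at depth $t$. Then the sets $X_t=\operatorname{conv}V_t$ form a tube.*

Lemma 1 and both propositions are proved in Appendix A.

### 4.3. Inner Approximation by Envelopes

**Envelope.** There are boxes $Q_t=[\underline g_t,\overline g_t]$, each meeting both $D_t(a_t)$ and $D_t(b_t)$, such that the trajectories
$$\ell_0=h_0=e_0,\qquad \ell_t=K\ell_{t-1}-\overline g_t,\qquad h_t=Kh_{t-1}-\underline g_t \tag{3}$$
stay in $B$.

Under general ESS constraints, this is the model of Xie and Chen after applying the increasing bijections $F_i$ to their lower and upper power envelopes.

They display no separate version for convex ESS constraints, and we use the same definition there. Separate envelopes on $u^D$ and $u^C$ give a special case of it, since $G_i$ is monotone in each variable. So does their displayed model, since splitting $u$ into positive and negative parts gives a dispatch of the convex model with the same $\pi$ and $G$. The next proposition, proved in Appendix A, thus covers those readings as well.

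**Proposition 3.** *Every pair feasible in the Envelope model is feasible in the Rectangular model.*

### 4.4. Outer Approximation by Two Trajectories

**Outer.** The Two-Stage condition is imposed only for the trajectories $p=a$ and $p=b$.

### 4.5. Comparison of the Methods

**Theorem 1** (Xie and Chen, 2025). *The following relations hold between optimal values.*

*(i) Under either version of the ESS constraints,*
$$\text{Envelope}\le\text{Rectangular}\le\text{Multistage}\le\text{Two-Stage}\le\text{Outer}.$$

*(ii) Under convex ESS constraints,*
$$\text{Envelope}\le\text{Rectangular}\le\text{Multistage}=\text{Enumeration}\le\text{Two-Stage}\le\text{Outer}.$$

*(iii) If $n=1$, then under either version,*
$$\text{Envelope}\le\text{Single-ESS}=\text{Rectangular}=\text{Multistage}\le\text{Two-Stage}\le\text{Outer}.$$

*(iv) If $n=0$, then*
$$\text{Envelope}=\text{Rectangular}=\text{Multistage}=\text{Enumeration}=\text{Two-Stage}=\text{Outer}.$$

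The proof in Appendix A establishes each relation as an inclusion or equality between sets of feasible pairs. It also adds Enumeration to the equalities in (iii). Table 1 shows which parts of the original argument are replaced.

**Table 1.** Proofs of the exactness statements

| Statement | Xie and Chen (2025) | This paper |
|---|---|---|
| Multistage = Enumeration, convex constraints | Decision rules interpolated over the tree (Proposition 2) | Convex hulls of the tree levels |
| Multistage = Rectangular, $n=1$ | Recursion, closedness, and convexity of the largest SoC sets (Lemmas 4, 5; Propositions 3, 6, 7) | The same convex hulls |
| Single-ESS = Rectangular | Interpolation through $F^{-1}$ (Proposition 7) | Lemma 1(b), already used for the hulls |

## 5. Case Studies

Two small examples illustrate the construction and its limits. Neither is used in the proof. In both, $\tau=1$ and $K$ is the identity.

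**Example 1.** We revisit Example 3 of Xie and Chen (2025). One ideal ESS has $B=[0,1]$, $e_0=0$, and $|u|\le1$. There are three periods, and a generator with range $[0,2]$ is available only in the second. Take $a=(0,-2,0)$ and $b=(1,-1,1)$. Then $D_1(p)=D_3(p)=\{-p\}$ for $p\in[0,1]$, while $D_2(-2)=[0,1]$ and $D_2(-1)=[-1,1]$.

The states $e_1=p_1$, $e_2=0$, $e_3=p_3$ form a scenario tree. Its levels have convex hulls $\{0\}$, $[0,1]$, $\{0\}$, $[0,1]$, which form a tube of boxes. The Envelope model rejects these bounds: $Q_1$ and $Q_3$ must both contain $[-1,0]$, which forces $h_3-\ell_3\ge2$.

**Example 2.** With two lossy ESSs, convexity of the sets $C_t$ alone does not make enumeration exact. Let $B=[0,3]^2$, $e_0=(2,2)$, $\eta_i^D=1/2$, and $\eta_i^C=1$. Consider the abstract dispatch sets
$$C_1=\{(p,u):|p|\le1,\ u=(p,-p)\},\qquad C_2=\{(p,u):u\in[-3,0]^2,\ p=-u_1-u_2\},$$
with $a=(-1,3)$ and $b=(1,3)$.

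The endpoints $p_1=1$ and $p_1=-1$ lead to the states $(0,3)$ and $(3,0)$. Either state can absorb the three units required in period 2. The setpoint $p_1=0$ leaves the state at $(2,2)$, which has room for only two. Hence $(a,b)$ is feasible in the Enumeration model but not in the Multistage model.

## 6. Conclusion

The comparison theorem rests on two facts: 1) the setpoints that can be served from a fixed state into a suitable target form an interval; 2) the withdrawals available at a fixed setpoint form a convex set when the dynamics are linear or the state is scalar. The first fact turns tubes into strategies, and the second turns scenario trees into tubes. A natural further question is which networks with several lossy ESSs still admit exact enumeration.

## References

Bertsekas, D. P. and Rhodes, I. B. (1971). On the minimax reachability of target sets and target tubes. *Automatica*, 7:233–247.

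Chen, X., Dall'Anese, E., Zhao, C., and Li, N. (2020). Aggregate power flexibility in unbalanced distribution systems. *IEEE Transactions on Smart Grid*, 11(1):258–269.

Chen, X. and Li, N. (2021). Leveraging two-stage adaptive robust optimization for power flexibility aggregation. *IEEE Transactions on Smart Grid*, 12(5):3954–3965.

Kerrigan, E. C. and Maciejowski, J. M. (2004). Feedback min-max model predictive control using a single linear program: Robust stability and the explicit solution. *International Journal of Robust and Nonlinear Control*, 14:395–413.

Langson, W., Chryssochoos, I., Raković, S. V., and Mayne, D. Q. (2004). Robust model predictive control using tubes. *Automatica*, 40(1):125–133.

Scokaert, P. O. M. and Mayne, D. Q. (1998). Min-max feedback model predictive control for constrained linear systems. *IEEE Transactions on Automatic Control*, 43(8):1136–1142.

Tang, Y., Zhai, Q., and Zhao, J. (2023). Multi-stage robust scheduling for community microgrid with energy storage. *Journal of Modern Power Systems and Clean Energy*, 11.

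Xie, R. and Chen, Y. (2025). Multistage robust optimization for time-decoupled power flexibility aggregation with energy storage. arXiv:2508.14477.

Zhou, Y., Zhai, Q., and Wu, L. (2022). Optimal operation of regional microgrids with renewable and energy storage: Solution robustness and nonanticipativity against uncertainties. *IEEE Transactions on Smart Grid*, 13.

Zou, Y., Lin, X., Aliprantis, D., and Chen, M. (2018). Robust multi-stage power grid operations with energy storage. In *Proceedings of IEEE INFOCOM*.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) The set $Z=\{z\in C_t:Ke-G(z)\in X\}$ is convex. For linear $G$, it is the intersection of $C_t$ with an affine preimage of $X$. Otherwise $X$ is a box, and the condition confines each $F_i(u_i)$ to an interval. Since $F_i$ is increasing, this is equivalent to confining each $u_i$ to an interval. The setpoints $p$ with $Ke\in X+D_t(p)$ form the projection $\pi(Z)$, which is therefore an interval.

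(b) The set $D_t(p)$ is the image under $G$ of the convex set $\{z\in C_t:\pi(z)=p\}$. It is convex if $G$ is linear. If $n=1$, then $G$ is continuous and real-valued, so the image is convex by the intermediate value theorem. Thus $X+D_t(p)$ is convex. Since it contains $KV$, it contains $\operatorname{conv}(KV)=K\operatorname{conv}V$. ∎

**Proof of Proposition 1.** We have $e_0\in X_0$. Suppose $e_{t-1}\in X_{t-1}$ has been chosen and $p_t\in[a_t,b_t]$ is revealed. By (2) and Lemma 1(a), $Ke_{t-1}\in X_t+D_t(p_t)$. So some $e_t\in X_t\subseteq B$ satisfies (1), and it can be chosen without knowing later setpoints. Repeat this for $t=1,\dots,T$. ∎

**Proof of Proposition 2.** We have $X_0=\{e_0\}$, and $X_t\subseteq B$ because $B$ is convex. Fix $t\ge1$ and $p\in\{a_t,b_t\}$. Every node at depth $t-1$ has a child for the setpoint $p$, so (1) gives
$$KV_{t-1}\subseteq V_t+D_t(p)\subseteq X_t+D_t(p).$$
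Lemma 1(b) now yields (2). ∎

**Proof of Proposition 3.** Put $X_0=\{e_0\}$ and $X_t=KX_{t-1}-Q_t$. Since $K$ is diagonal with positive entries, (3) shows that $X_t$ is the box $[\ell_t,h_t]$, which lies in $B$. For $p\in\{a_t,b_t\}$, choose $g\in Q_t\cap D_t(p)$. Then $KX_{t-1}-g\subseteq X_t$, which gives (2). ∎

**Proof of Theorem 1.** Let each model's name denote its set of feasible pairs $(a,b)$. All models have the same objective, so it suffices to compare these sets.

(i) Propositions 3 and 1 give Envelope ⊆ Rectangular ⊆ Multistage. Running a multistage strategy along a given trajectory shows that Multistage ⊆ Two-Stage. Taking $p=a$ and $p=b$ shows that Two-Stage ⊆ Outer.

(ii) Restricting the setpoints to endpoints gives Multistage ⊆ Enumeration, under either version of the ESS constraints. For linear $G$, Proposition 2 followed by Proposition 1 gives the reverse inclusion. The other relations come from (i).

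(iii) For $n=1$, each set in Proposition 2 is the interval $[\min V_t,\max V_t]$, hence a box. Therefore
$$\text{Rectangular}\subseteq\text{Multistage}\subseteq\text{Enumeration}\subseteq\text{Rectangular}.$$
Rectangular ⊆ Single-ESS holds by definition. The converse is Lemma 1(b), with $X=X_t$ and $V$ the set of endpoints of $X_{t-1}$. The other relations come from (i).

(iv) For $n=0$, the state space is a single point, and (1) says only that $D_t(p_t)\ne\varnothing$. The Envelope, Enumeration, and Outer models then each require exactly that $D_t(a_t)$ and $D_t(b_t)$ be nonempty for all $t$. These three sets coincide, so every inclusion in (i) is an equality. ∎
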